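# Sharp estimation of a change–point in the mean function of functional data with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ independent curves changes its mean function once, and neither the change nor the covariance operator is known. We estimate the change–point from $D$ scores per curve, with weights learned from the data, and obtain limit distributions for changes of constant and of vanishing size. The norming is an explicit effective size, defined through a least concave majorant. It accounts exactly for the cost of learning both the direction of the change and the covariance. For Gaussian curves $D$ may be any fixed proportion of $n$ below one, and a matching lower bound shows that the procedure is asymptotically minimax, including the constant. For fixed $D$, two moments suffice. No separation or decay rate of eigenvalues is required.

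**Keywords:** Change-point estimation; Functional data; Least concave majorant; Exact minimax constant; Unknown covariance

**AMS Subject Classification:** Primary 62G05, 62R10; Secondary 62C20, 62G20

## 1 Introduction

When curves are recorded in sequence, a shift in their mean distorts any analysis that treats the sample as homogeneous, and one wants to know when it took place. Berkes *et al.* (2009) studied tests for such a shift, and Aue *et al.* (2009) studied its dating. We work in their model,

$$X_i=\mu+\Delta\,\mathbb I\{i>k^*\}+Y_i,\qquad i=1,\dots,n,\qquad k^*/n\to\theta\in(0,1).\tag{1.1}$$

The $Y_i$ are independent, identically distributed, centered elements of $\mathcal L^2(\mathcal T)$ with $\mathbb E\|Y_1\|^2<\infty$. Their covariance operator $K$ has eigenpairs $(\lambda_\ell,\varphi_\ell)$. All ingredients of the model may depend on $n$.

The estimator $\hat k_n^{PC}$ of Aue *et al.* (2009) maximizes a quadratic form in the cumulative sums of $d$ principal component scores. For constant $\Delta$, its error converges to the maximizer of a two-sided random walk. For vanishing $\Delta$ they obtain the following result, in which $W$ is a two-sided standard Brownian motion.

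**Theorem 1.1 (Aue et al., 2009)** *Fix $d$ and the error law, with $\mathbb E\|Y_1\|^4<\infty$ and $\lambda_1>\dots>\lambda_{d+1}$. Put $s_n=\sum_{\ell\le d}\langle\Delta,\tilde\varphi_\ell\rangle^2/\tilde\lambda_\ell$, where $(\tilde\lambda_\ell,\tilde\varphi_\ell)$ are the eigenpairs of $K+\theta(1-\theta)\Delta\otimes\Delta$. If $s_n\to0$ and $ns_n/\log\log n\to\infty$, then*

$$s_n(\hat k_n^{PC}-k^*)\xrightarrow{\mathcal D}\operatorname*{argmax}_t\{W(t)-\theta t_+-(1-\theta)t_-\}.$$

Aston and Kirch (2012) allowed dependent errors. Aue *et al.* (2018) dispensed with dimension reduction and obtained the same limit, assuming more than two moments and $n\|\Delta\|^2\to\infty$. For independent errors their norming is $\|\Delta\|^4/\langle K\Delta,\Delta\rangle$. Spectrally weighted and ridge-regularized tests appear in Kirch *et al.* (2026), Li and Xu (2026) and Zhao and Feng (2026), the last of which also treats localization. For high-dimensional vectors, Kaul *et al.* (2020) obtain limit laws for a plug-in least squares estimator. Wang and Shao (2023) obtain a limit law in a regime where the error in estimating $\Delta$ dominates, using an unweighted statistic and assuming that no eigenvalue is dominant.

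These results describe particular procedures. They leave open how accurately $k^*$ can be estimated when many directions carry information, but the direction of the change and the covariance must be learned from the same sample. We give the exact asymptotic answer for Gaussian curves, together with estimators that attain it and whose limit laws extend to non-Gaussian curves. To our knowledge, neither the limit theorems nor the minimax constant were known in this setting.

Several ideas are borrowed. Exact constants from Gaussian priors originate with Pinsker (1980). Data-driven monotone weights were used in regression by Beran and Dümbgen (1998) and Ma *et al.* (2014), and slowly growing blocks by Cavalier and Tsybakov (2001). Successive regressions and triangular invariance come from Roy (1958) and Giri *et al.* (1963). The one-block case of our effective size has a classical counterpart in discriminant analysis, see Raudys and Young (2004). The optimality of posterior means in the Brownian change-point problem is due to Ibragimov and Has'minskii (1981).

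Section 2 contains the estimators and the results, and Section 3 evaluates them in two examples. The proofs occupy Section 4 and two appendices.

## 2 Change-point estimators and their limit distributions

Choose nonrandom functions $e_1,\dots,e_D$, for instance the first elements of a Fourier basis. They and $D$ may depend on $n$. Assume that $\mathbf Y_i=(\langle Y_i,e_\ell\rangle)_{\ell\le D}$ has a nonsingular covariance matrix $\mathsf L\mathsf L^T$, with $\mathsf L$ lower triangular. This matrix is otherwise arbitrary and unknown. Put

$$\boldsymbol\xi_i=\mathsf L^{-1}\mathbf Y_i,\qquad \boldsymbol\delta=\mathsf L^{-1}(\langle\Delta,e_\ell\rangle)_{\ell\le D},\qquad \mathcal E(d)=\sum_{\ell\le d}\delta_\ell^2=\sup_{0\ne g\in\operatorname{span}(e_1,\dots,e_d)}\frac{\langle\Delta,g\rangle^2}{\langle Kg,g\rangle}.$$

We call $\mathcal E$ the *profile* of the change.

Write $N=n-1$, $m_k=k(n-k)/n$ and $m=m_{k^*}$. Let $u_k\in\mathbb R^n$ be the unit vector with entries $m_k^{-1/2}(\mathbb I\{i>k\}-(n-k)/n)$. For $d\le D$, let $P_d$ be the orthogonal projection onto the span of the vectors $(\langle X_i-\bar X_n,e_\ell\rangle)_{i\le n}$, $\ell\le d$. Let $P_N$ project onto $\mathbf 1^\perp$, and define

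$$R_k(d)=u_k^TP_du_k.$$

Thus $m_kR_k(d)$ is the quadratic form of Aue *et al.* (2009), computed from our first $d$ scores.

We combine these statistics over a grid $0=d_0<d_1<\dots<d_B=D<d_{B+1}=N$ whose block sizes $n_j=d_j-d_{j-1}$ satisfy $n_1\le\dots\le n_B$. Let $F$ be nondecreasing on the grid, with $F(0)=0$ and $F(D)<F(N)=1$. Let $f$ be the slope of the least concave majorant of the points $(d_j/N,F(d_j))$, and set

$$\Lambda(F)=-\int_0^1\log f(x)\,dx,\qquad \chi(F)=\int_0^1\frac{dx}{f(x)}-1.$$

With $L_n(k)=\frac N2\Lambda(R_k)$ and $\mathcal K=\{k:\tau n\le k\le(1-\tau)n\}$, where $\tau=\tau_n>0$, the estimators are

$$\hat k_n=\min\operatorname*{argmax}_{k\in\mathcal K}L_n(k),\qquad \bar k_n=\frac{\sum_{k\in\mathcal K}k\exp L_n(k)}{\sum_{k\in\mathcal K}\exp L_n(k)}.\tag{2.1}$$

If some $R_k(D)$ equals one, they are defined arbitrarily. This event will have vanishing probability.

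The *effective size* of the change is

$$I_n=\frac Nm\,\chi(F_n),\qquad\text{where}\quad F_n(d)=\frac{d+m\mathcal E(d)}{N+m\mathcal E(d)}\ \ (d\le D),\quad F_n(N)=1.\tag{2.2}$$

We estimate it by $\hat I_n=N\chi(R_{\hat k_n})/m_{\hat k_n}$. We write $I_n^\circ$ for the value of $I_n$ on the full grid $\{0,1,\dots,D,N\}$. Throughout we assume that

$$\limsup D/n<1,\qquad \mathcal E(D)=O(1).\tag{2.3}$$

A sequence of grids is *fine* if $n_j\le1+\varepsilon_nd_{j-1}$ for all $j\le B$, with $\varepsilon_n\to0$.

**Proposition 2.1** *(i) For every $1\le j\le B$,*

$$\Big(1-\frac{d_j}N\Big)\frac{\mathcal E(d_j)^2}{\mathcal E(d_j)+d_j/m}\le I_n\le I_n^\circ\le\mathcal E(D),$$

*with equality on the left if $B=1$.*

*(ii) If $\delta_1^2\ge\dots\ge\delta_D^2$, then*

$$I_n^\circ=\sum_{\ell=1}^D\Big(1-\frac\ell N\Big)\frac{\delta_\ell^4}{\delta_\ell^2+[m(1-F_n(\ell-1))]^{-1}}.$$

*(iii) For fine grids, $I_n=(1+o(1))I_n^\circ$.*

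The condition on the strength of the change is

$$\limsup\tau<\min(\theta,1-\theta),\qquad \frac{\tau^2\,nI_n}{B\log(2B)}\to\infty.\tag{2.4}$$

One choice of grid and trimming works without knowledge of the model. Take $n_j=1+\lfloor d_{j-1}/\log n\rfloor$, shorten the last block so that it ends at $D$, and sort the block sizes. This grid is fine and has $B=O(\log^2n)$. With $\tau=1/\log\log n$, condition (2.4) then holds whenever $nI_n^\circ\ge\log^3n$.

The errors are to satisfy one of two conditions.

**(G)** The $\boldsymbol\xi_i$ are Gaussian.

**(U)** $D=o(n)$, the variables $(\gamma^T\boldsymbol\xi_1)^2$ are uniformly integrable over $n$ and unit vectors $\gamma$, and $\|n^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^T-\mathrm{Id}\|_{op}=o_P(1)$.

If $D$, the $e_\ell$ and the error law are fixed, (U) follows from $\mathbb E\|Y_1\|^2<\infty$. It also holds if the $\gamma^T\boldsymbol\xi_1$ have uniformly bounded fourth moments and $D^2=o(n)$, or if they are uniformly sub-Gaussian and $D=o(n)$ (Vershynin, 2018, Theorem 4.6.1).

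We begin with changes whose effective size does not vanish.

**Theorem 2.1** *Assume (2.3), (2.4), and (G) or (U). Let $I_n\to I>0$, and let $\boldsymbol\delta^T\boldsymbol\xi_1/\|\boldsymbol\delta\|$ converge weakly to a continuous law, as is automatic under (G). Then*

$$\hat k_n-k^*\xrightarrow{\mathcal D}\operatorname*{argmax}_{h\in\mathbb Z}V_I(h),\qquad V_I(h)=\sqrt I\Big(\sum_{i=h}^{-1}Z_i-\sum_{i=1}^hZ_i\Big)-\frac{I|h|}2,$$

*where the $Z_i$ are independent with that law and empty sums are zero.*

For vanishing effective size the limit contains no unknown quantity. Put $V(t)=W(t)-|t|/2$.

**Theorem 2.2** *Assume (2.3), (2.4), and (G) or (U). If $I_n\to0$, then*

$$I_n(\hat k_n-k^*)\xrightarrow{\mathcal D}\hat T=\operatorname*{argmax}_tV(t),\qquad I_n(\bar k_n-k^*)\xrightarrow{\mathcal D}\bar T=\frac{\int te^{V(t)}dt}{\int e^{V(t)}dt}.$$

*Both statements remain true with $\hat I_n$ in place of $I_n$.*

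It is known that $\mathbb E\hat T^2=26$ (Ibragimov and Has'minskii, 1981) and $\mathbb E\bar T^2=16\zeta(3)\approx19.23$ (Rubin and Song, 1995).

To state optimality, prescribe linearly independent $e_1,\dots,e_D$, a nondecreasing profile $\mathcal E\ge0$ satisfying (2.3), and $k^0$ with $k^0/n\to\theta$. Compute $I_n^\circ$ from these, with $m=m_{k^0}$. Let $\mathcal C_n$ consist of all Gaussian models (1.1) with nonsingular score covariance whose change-point $k^*$ and profile $\mathcal E'$ satisfy

$$|k^*-k^0|\le(n/I_n^\circ)^{1/2},\qquad \mathcal E'(d)\ge\mathcal E(d)\ \ (d\le D),\qquad \mathcal E'(D)\le2\mathcal E(D).$$

The middle condition says that the change is at least as visible as prescribed at every truncation level. Below, $\tilde k$ ranges over all estimators based on the entire curves, including those that use knowledge of $\mathcal E$ and $k^0$.

**Theorem 2.3** *Let $nI_n^\circ\to\infty$.*

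*(i) If $I_n^\circ\to0$, then*

$$\lim_{\Theta\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde k}\ \sup_{\mathcal C_n}\ \mathbb E\min\big\{[I_n^\circ(\tilde k-k^*)]^2,\Theta\big\}\ge16\zeta(3).$$

*(ii) If $I_n^\circ\to I>0$, then, with standard normal $Z_i$,*

$$\limsup_{n\to\infty}\ \sup_{\tilde k}\ \inf_{\mathcal C_n}\ \mathbb P(\tilde k=k^*)\le\mathbb P\big(V_I(h)<0\text{ for all }h\ne0\big).$$

*(iii) If the grids are fine and (2.4) holds for $I_n^\circ$, then $\bar k_n$ attains the bound in (i), even with $\limsup$, and $\hat k_n$ attains the bound in (ii), even with $\liminf$.*

The estimators do not use $\mathcal E$. With the choice given after (2.4), they are therefore exactly minimax for all profiles with $nI_n^\circ\ge\log^3n$ simultaneously.

For fixed $D=d$ and fixed $\tau$, Proposition 2.1 reduces the second part of (2.4) to $n\mathcal E(d)\to\infty$, and gives $I_n\sim\mathcal E(d)$. The fourth moment, the eigenvalue gaps and the iterated logarithm of Theorem 1.1 are then not needed.

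To compare normings, fix an injective $K$, let the $e_\ell$ have dense span, and take $D\to\infty$ and $\Delta=c_n\Delta_0$ with $c_n\to0$ and $nc_n^2\to\infty$. Proposition 2.1(i) gives

$$\frac{I_n^\circ}{c_n^2}\to\sup_{g\neq0}\frac{\langle\Delta_0,g\rangle^2}{\langle Kg,g\rangle}=\sum_{\ell=1}^\infty\frac{\langle\Delta_0,\varphi_\ell\rangle^2}{\lambda_\ell}\in(0,\infty].$$

Theorem 1.1 retains $d$ terms of this series, and the norming of Aue *et al.* (2018) corresponds to the single choice $g=\Delta_0$. When the series diverges, our rate is faster than both.

Our results assume independent errors and nonrandom $e_\ell$. Proportional dimension and optimality are established for Gaussian errors only.

## 3 Behavior in two examples

The comparisons below are analytic and use the grid and trimming given after (2.4).

First let the $Y_i$ be Brownian bridges and $\Delta(t)=c_nt$, a design used in the simulations of Aue *et al.* (2009). For $e_\ell(t)=\sqrt2\sin(\ell\pi t)$ we have $\delta_\ell^2=2c_n^2$. Suppose that $D/n\to x\in(0,1)$ and

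$$n^{-3/4}\log n\le c_n=o(n^{-1/2}).$$

Then $n\|\Delta\|^2\to0$, so neither Theorem 1.1 nor the result of Aue *et al.* (2018) applies. Theorems 2.2 and 2.3 do apply, with

$$I_n^\circ\sim4\theta(1-\theta)\,n^2c_n^4\int_0^x(1-s)^2\,ds.$$

For a single block of $D$ scores the integral is replaced by $x(1-x)$, which is smaller by $x^3/3$. Thus, with unknown covariance, the one-block procedure is inefficient even when the change is spread evenly over the scores.

Next take Gaussian errors, $D=\lfloor n^{1/3}\rfloor$ and $m\delta_\ell^2=\ell^{-1/2}\log n$. Then $mI_n^\circ\sim\frac13\log^3n$. A single block of any size $d\le D$ gives $mI_n\le(m\mathcal E(d))^2/d\le4\log^2n$, so no choice of one truncation level attains even the optimal rate. The norming $\mathcal E(D)$ available with known parameters is of order $n^{-5/6}\log n$. Theorem 2.3 shows that no estimator attains it uniformly over $\mathcal C_n$.

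## 4 Proofs

Subsection 4.1 develops an expansion of $L_n$, from which Subsections 4.2 and 4.3 deduce the limit theorems. Subsection 4.4 treats optimality. The letters $c,C$ denote positive constants not depending on $n$.

### 4.1 Preliminary calculations

Put $x_j=d_j/N$ and $p_j=n_j/N$. Sums over $j$ run from $1$ to $B+1$ unless indicated. For $F$ as in Section 2, let $t_j=F(d_j)-F(d_{j-1})$, let $f_j$ be the slope of its majorant $\bar F$ on $(x_{j-1},x_j)$, and let $a_j=1/f_j$. Let $\mathcal A$ be the set of positive nondecreasing vectors $\alpha\in\mathbb R^{B+1}$, and define

$$\mathcal U_F(\alpha)=\sum_j\alpha_j^2(p_j-t_j)=\sum_{j\le B}(\alpha_{j+1}^2-\alpha_j^2)(F(d_j)-x_j),\qquad \mathcal V(\alpha)=\sum_jp_j(\alpha_j-1)^2.$$

Summation by parts gives

$$\sum_j\alpha_j(t_j-p_jf_j)=\sum_{j\le B}(\alpha_{j+1}-\alpha_j)\big(\bar F(x_j)-F(d_j)\big).\tag{4.1}$$

This is nonnegative for $\alpha\in\mathcal A$. It vanishes whenever $\alpha_j$ is a function of $f_j$, because $\bar F$ touches $F$ at its kinks. Also,

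$$a_{B+1}=\max_{0\le j\le B}\frac{1-x_j}{1-F(d_j)}\ge1.\tag{4.2}$$

**Lemma 4.1** *Let $a_{B+1}\le A$.*

*(i) $\chi(F)=\max_{\mathcal A}(\mathcal U_F-\mathcal V)$, and the maximum is attained at $a$.*

*(ii) $\chi(F)=\sum_jp_jf_j(a_j-1)^2$, $\ \mathcal V(a)\le A\chi(F)$, and $\Lambda(F)\ge\chi(F)/(2A)$.*

*(iii) If $F'$ has increments $t_j+\eta_j$ and reciprocal slopes $a_j'\le A$, then*

$$0\le\Lambda(F')-\Lambda(F)+\sum_ja_j\eta_j\le\frac A2\sum_j\frac{a_j\eta_j^2}{p_j}.$$

**Proof.** By (4.1), $\mathcal U_F(\alpha)-\mathcal V(\alpha)\le\sum p_j(2\alpha_j-\alpha_j^2f_j)-1\le\chi(F)$, with equality at $a$. Part (ii) follows from $\sum p_jf_j=1$, $f_j\ge1/A$ and

$$x-1-\log x\ge\frac{(x-1)^2}{2\max(x,1)}.\tag{4.3}$$

As in (i), $\Lambda(F')=1+\max_{\mathcal A}\sum\{p_j\log\alpha_j-\alpha_j(t_j+\eta_j)\}$, with maximizer $a'$. Taking $\alpha=a$ gives the lower bound in (iii). By (4.1), the middle expression in (iii) is at most

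$$\sum_j\Big\{p_j\Big(\log\frac{a_j'}{a_j}-\frac{a_j'}{a_j}+1\Big)-(a_j'-a_j)\eta_j\Big\}.$$

By (4.3), the $j$th term is at most $-p_j(a'_j-a_j)^2/(2Aa_j)-(a_j'-a_j)\eta_j\le Aa_j\eta_j^2/(2p_j)$. □

Put

$$\epsilon_d=m\mathcal E(d)/N,\qquad \chi_n=\chi(F_n),\qquad J=N\chi_n=mI_n,\qquad A=2+\sup_n\epsilon_D.$$

Then

$$F_n(d)-d/N=(1-d/N)\,\epsilon_d/(1+\epsilon_d),\tag{4.4}$$

and by (4.2) the largest reciprocal slope of $F_n$ is $1+\epsilon_D$. Lemma 4.1 gives $0\le\mathcal U_{F_n}\le\chi_n+\mathcal V$ on $\mathcal A$.

**Proof of Proposition 2.1.** (i) Refining the grid enlarges the set of step functions in Lemma 4.1(i), and so increases $\chi_n$. The grid $\{0,d_j,N\}$ gives the left side by direct calculation. The right side follows from $\chi_n\le a_{B+1}-1=\epsilon_D$.

(ii) Consider first an arbitrary profile on the full grid. For $0\le\ell\le N$ put $q_\ell=1-\ell/N$ and $r_\ell=1-\bar F_n(\ell/N)$. Define $\bar\epsilon_\ell=q_\ell/r_\ell-1$ for $\ell<N$, and $\bar\epsilon_N=\epsilon_D$. By concavity, $\bar\epsilon_\ell$ is nondecreasing. It is at least $\epsilon_\ell$ for $\ell\le D$, and equals $\epsilon_D$ for $\ell\ge D$.

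Let $b_\ell=N(\bar\epsilon_\ell-\bar\epsilon_{\ell-1})$ and $f_\ell=N(r_{\ell-1}-r_\ell)$. From $(1+\bar\epsilon_\ell)r_\ell=q_\ell$ we obtain

$$f_\ell(1+\bar\epsilon_\ell)=1+b_\ell r_{\ell-1},\qquad \frac1{f_\ell}=1+\bar\epsilon_{\ell-1}-\frac{q_\ell b_\ell}{1+b_\ell r_{\ell-1}}.\tag{4.5}$$

Since $\sum_{\ell\le N}\bar\epsilon_{\ell-1}=\sum_\ell q_\ell b_\ell$, summation yields

$$mI_n^\circ=\sum_{\ell=1}^DJ_\ell,\qquad J_\ell=\frac{q_\ell b_\ell^2r_{\ell-1}}{1+b_\ell r_{\ell-1}}.\tag{4.6}$$

If the $\delta_\ell^2$ are nonincreasing, extend them by zeros. Then $1-F_n(\ell)=q_\ell/(1+\epsilon_\ell)$ is a product of nonnegative, nonincreasing convex sequences, hence convex. Thus $F_n$ is its own majorant and $b_\ell=m\delta_\ell^2$.

(iii) Regard the maximizer $a$ for the full grid as a step function on $(0,1]$. Move each jump, at $d/N$ say, to the first grid point $d_j/N\ge d/N$, and call the result $\alpha$. Since $d_j\le(1+\varepsilon_n)d$, (2.3) and (4.4) give $\mathcal U_{F_n}(\alpha)\ge(1-C\varepsilon_n)\mathcal U_{F_n}(a)$. Moreover,

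$$\int(\alpha-1)_+^2\le\int(a-1)_+^2,\qquad \int(1-\alpha)_+^2\le(1+\varepsilon_n)\int(1-a)_+^2.$$

Both $\mathcal U_{F_n}(a)$ and $\mathcal V(a)$ are $O(I_n^\circ)$, so Lemma 4.1(i) completes the proof. □

Until the end of Subsection 4.3, and in Appendix A, assume (2.3), (2.4), and (G) or (U). Then $\chi_n\asymp I_n=O(1)$, and

$$B/(\tau^2n)=o(\chi_n),\qquad B\log J=o(J).\tag{4.7}$$

Suppose that a random $F$ has reciprocal slopes at most $A$ with probability tending to one, and that

$$\sup_{\alpha\in\mathcal A,\ \alpha_{B+1}\le A}\frac{|\mathcal U_F(\alpha)-\mathcal U_{F_n}(\alpha)|}{\chi_n+\mathcal V(\alpha)}=o_P(1).\tag{4.8}$$

Evaluation at the two maximizers in Lemma 4.1(i) gives $|\chi(F)-\chi_n|\le o_P(1)(\chi(F)+\chi_n)$. Hence (4.8) implies $\chi(F)/\chi_n\to1$ in probability.

We next introduce the quantities attached to the true change-point. Let $u=u_{k^*}$ and $\beta=\sqrt m\,\boldsymbol\delta$. Let $\Xi'$ have rows $\boldsymbol\xi_i^T$, and put

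$$\Xi=P_N\Xi',\qquad \tilde\Xi=(\mathrm{Id}-uu^T)\Xi,\qquad g=\Xi^Tu.$$

A subscript $[d]$ retains the first $d$ columns or coordinates. Since $\mathsf L$ is triangular, $P_d$ projects onto the columns of $(\Xi+u\beta^T)_{[d]}$. With $\Omega_d=\tilde\Xi_{[d]}^T\tilde\Xi_{[d]}$ and $\hat R=R_{k^*}$, the Sherman–Morrison formula gives

$$\begin{aligned}(1-\hat R(d))^{-1}&=1+(g+\beta)_{[d]}^T\Omega_d^{-1}(g+\beta)_{[d]},\\ (\mathrm{Id}-uu^T)P_du&=(1-\hat R(d))\,\tilde\Xi_{[d]}\Omega_d^{-1}(g+\beta)_{[d]}.\end{aligned}\tag{4.9}$$

We have $\mathbb E\|\Xi'-\tilde\Xi\|_F^2=2D$ and $\mathbb E\|g\|^2=D$. Under (U), therefore, $\Xi^T\Xi/n$ and $\Omega_D/n$ both equal $\mathrm{Id}+o_P(1)$ in operator norm.

Let $\hat t_j,\hat f_j,\hat a_j,\hat\chi$ belong to $\hat R$, and set

$$\Pi_j=P_{d_j}-P_{d_{j-1}},\qquad M=\sum_j(1-\hat a_j)\Pi_j,\qquad y=Mu,\qquad \tilde y=\sqrt n\,y/\|y\|.$$

Since $\hat t_j=\|\Pi_ju\|^2$, (4.1) and Lemma 4.1 give the exact identities

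$$u^Ty=0,\qquad\|y\|^2=\hat\chi,\qquad\|M\|_F^2=N\mathcal V(\hat a),\tag{4.10}$$

provided $(\Xi,u)$ has full column rank. In particular, $y$ sums to zero on each of the two *segments* $\{i\le k^*\}$ and $\{i>k^*\}$. For a square matrix $Q$, write $v(Q)=\min_x\sum_i(Q_{ii}-x)^2$.

**Lemma 4.2** *Let $\mathcal S$ be either segment.*

*(i) $(\Xi,u)$ has full column rank with probability tending to one, $\max_j|\hat R(d_j)-F_n(d_j)|=o_P(1)$, and $\hat R$ satisfies (4.8). Consequently $\hat a_{B+1}=1+\epsilon_D+o_P(1)$ and $\hat\chi/\chi_n\xrightarrow{P}1$.*

*(ii) The averages $\pi_j=|\mathcal S|^{-1}\sum_{i\in\mathcal S}(\Pi_j)_{ii}$ satisfy $\sum_j(\pi_j-p_j)^2/p_j=O_P(B/n)$.*

*(iii) $v(M)=o_P(J)$.*

*(iv) $|\mathcal S|^{-1}\sum_{i\in\mathcal S}\tilde y_i^2\xrightarrow{P}1$, and $n^{-1}\sum_i\tilde y_i^2\,\mathbb I\{|\tilde y_i|>\Theta_n\}\xrightarrow{P}0$ whenever $\Theta_n\to\infty$.*

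The proof is in Appendix A. Define

$$S_n(h)=\sum_{i=k^*+h+1}^{k^*}\tilde y_i-\sum_{i=k^*+1}^{k^*+h}\tilde y_i.$$

Let $\mathcal G$ be the $\sigma$-field generated by the two unordered samples of $\boldsymbol\xi_i$ in the segments. Given $\mathcal G$, the two orderings are independent and uniform. Reordering within segments permutes the rows and columns of $\Pi_j$ and $M$, and leaves $u$, $\hat R$ and $\pi_j$ unchanged.

**Lemma 4.3** *(i) For some $c>0$,*
$$\max_{k\in\mathcal K}\{L_n(k)-L_n(k^*)+cI_n|k-k^*|\}=O_P(1).$$

*(ii) For each $T>0$, uniformly in $|h|\le T/I_n$,*
$$L_n(k^*+h)-L_n(k^*)=\sqrt{I_n}\,S_n(h)-I_n|h|/2+o_P(1).$$

*(iii) $\hat I_n/I_n\xrightarrow{P}1$.*

**Proof.** *Step 1: decomposition.* Let $h=|k-k^*|$, and let $\mathcal S$ be the segment containing the $h$ indices on which $\mathbb I\{i>k\}$ and $\mathbb I\{i>k^*\}$ differ. Let $\iota_h$ be the indicator vector of these indices, centered within $\mathcal S$ and zero outside it. Then $u_k=c_ku+z_k$, where $z_k=\operatorname{sign}(k^*-k)\,\iota_h/\sqrt{m_k}$. Direct calculation shows that $c_k>0$ and that $s_k^2=\|z_k\|^2=1-c_k^2$ satisfies

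$$h/n\le s_k^2\le h/m,\qquad s_k^2=(1+O(h/n))\,h/m.$$

Define $F^{(k)}(d_j)=c_k^2\hat R(d_j)+s_k^2x_j$. Its majorant has slopes $f_j(k)=c_k^2\hat f_j+s_k^2$, whose reciprocals satisfy $a_j(k)\le\min(\hat a_{B+1},\hat a_j/c_k^2)$. The increments of $R_k-F^{(k)}$ are

$$\eta_j=2c_kz_k^T\Pi_ju+(z_k^T\Pi_jz_k-s_k^2p_j),\qquad\text{and}\quad\sum_j\eta_j=0.$$

We work on the $\mathcal G$-measurable event that the rank is full and $\hat a_{B+1}\le A$. There,

$$\sum_j\frac{a_j(k)\eta_j^2}{p_j}\le CG(k),\qquad G(k)=\sum_j\frac{\hat a_j(z_k^T\Pi_ju)^2+(z_k^T\Pi_jz_k-s_k^2p_j)^2}{p_j}.\tag{4.11}$$

*Step 2: the size of $G$.* On each maximal run of indices with constant $\hat f_j$, the partial sums of $\hat t_j-p_j\hat f_j$ are nonpositive. As $1/p_j$ is nonincreasing for $j\le B$, summation by parts gives $\sum_{j\le B}\hat a_j\hat t_j/p_j\le B$. The term with $j=B+1$ is bounded, by (2.3).

Call $k\in\mathcal K$ *near* if $h\le n\min(\theta,1-\theta)/2$, and *far* otherwise. We have $m_k\ge cn$ for near $k$, and $m_k\ge\tau n/2$ on $\mathcal K$. Apply Lemma A.1, given $\mathcal G$, to the restrictions of $\Pi_ju$ and $\Pi_j$ to $\mathcal S$, using $\|\Pi_j\|_F^2=n_j$. Use Lemma 4.2(ii) to replace $\pi_j$ by $p_j$. This gives

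$$\mathbb E\Big[\max_{k\text{ near},\,h\le H}G(k)\,\Big|\,\mathcal G\Big]\le O_P(1)\frac{HB}{n^2},\qquad \max_{k\in\mathcal K}G(k)=O_P\Big(\frac B{\tau^2n}\Big)=o_P(\chi_n),\tag{4.12}$$

where the factor $O_P(1)$ does not depend on $H$.

*Step 3: expansion.* By Cauchy–Schwarz, $\sum_j|\eta_j|\le C\sqrt{G(k)}=o_P(1)$ uniformly. By (4.2), with probability tending to one all $R_k$, $k\in\mathcal K$, have reciprocal slopes at most $A$. Lemma 4.1(iii) then gives

$$\Lambda(R_k)=\Lambda(F^{(k)})+\sum_j(1-a_j(k))\eta_j+O(G(k)).\tag{4.13}$$

Convexity of $-\log x$ and $1/x$, together with Lemma 4.1(ii), gives

$$\Lambda(F^{(k)})-\Lambda(\hat R)\le-s_k^2\hat\chi/(2A),\qquad \chi(F^{(k)})\le\hat\chi.\tag{4.14}$$

The sum in (4.13) is at most $C\{\chi(F^{(k)})G(k)\}^{1/2}=o_P(\chi_n)$ in absolute value. This proves (i) for far $k$.

*Step 4: near $k$.* Since $a_j(k)-\hat a_j=s_k^2a_j(k)(1-\hat a_j)$, replacing $a_j(k)$ by $\hat a_j$ in (4.13) costs at most $Cs_k^2\{\mathcal V(\hat a)G(k)\}^{1/2}=s_k^2\,o_P(\chi_n)$. Furthermore,

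$$\sum_j(1-\hat a_j)\eta_j=2c_kz_k^Ty+E(k)+s_k^2\sum_j(1-\hat a_j)(\pi_j-p_j),$$

where $E(k)=z_k^TMz_k-s_k^2|\mathcal S|^{-1}\sum_{i\in\mathcal S}M_{ii}$. The last term is $s_k^2\,o_P(\chi_n)$ by Lemma 4.2(ii).

Consider the $O(\log J)$ ranges $h\le2^i/\chi_n$, $i\ge0$, needed to cover the near $k$. On the $i$th range, Lemma A.1, (4.10), (4.12) and Lemma 4.2(iii) give

$$\mathbb E[\max NG(k)\mid\mathcal G]\le O_P(1)\,2^iB/J,\qquad \mathbb E[\max(Nz_k^Ty)^2\mid\mathcal G]\le O_P(1)\,2^i,$$

$$\mathbb E[\max(NE(k))^2\mid\mathcal G]\le O_P(1)\,4^i/J+o_P(1)\,2^i,$$

with random factors free of $i$. Apply Markov's inequality, sum over $i$, and use (4.7). Uniformly over near $k$, we find

$$NG(k)+N|E(k)|=o_P(1+\chi_nh),\qquad Nz_k^Ty=O_P\big((1+\chi_nh)^{3/4}\big).$$

Consequently,

$$L_n(k)-L_n(k^*)=\tfrac N2\{\Lambda(F^{(k)})-\Lambda(\hat R)\}+Nc_kz_k^Ty+o_P(1+\chi_nh).$$

With (4.14), this completes (i).

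If $h\le T/I_n$, then $s_k^2=O(1/J)$ and

$$\Lambda(F^{(k)})-\Lambda(\hat R)=-\sum_jp_j\log\{1+s_k^2(\hat a_j-1)\}=-s_k^2\hat\chi+O(s_k^4\hat\chi).$$

Also $Nc_kz_k^Ty=(1+o_P(1))\sqrt{I_n}\,S_n(k-k^*)$, and this is uniformly $O_P(1)$. Part (ii) follows.

*Step 5: the norming.* We have $\mathcal U_{R_k}(\alpha)=c_k^2\,\mathcal U_{\hat R}(\alpha)-\sum_j(\alpha_j^2-1)\eta_j$. If $\alpha_{B+1}\le A$, splitting according to whether $f_j(k)\le2$ gives

$$\sum_jp_jf_j(k)(\alpha_j-1)^2\le2\mathcal V(\alpha)+4A^2\chi(F^{(k)}).$$

By (4.11), (4.12) and Cauchy–Schwarz, $\sum_j(\alpha_j^2-1)\eta_j=o_P(\chi_n+\mathcal V(\alpha))$ uniformly in $k$ and $\alpha$. Part (i) gives $c_{\hat k_n}\to1$ and $m_{\hat k_n}/m\to1$ in probability. Thus $R_{\hat k_n}$ satisfies (4.8), which proves (iii). □

### 4.2 Proof of Theorem 2.1

By Lemma 4.3(i), $\hat k_n-k^*=O_P(1)$. The maximizer of $V_I$ is almost surely unique, because the $Z_i$ have a continuous law. By Lemma 4.3(ii), it suffices to show that finitely many $\tilde y_i$, at fixed distances from $k^*$, converge jointly to independent copies of $Z_1$.

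Under (G), orthogonal maps fixing $\mathbf 1$ and $u$ preserve the law of the data matrix and the value of $\hat R$. Hence, on $\{\hat\chi>0\}$,

$$\tilde y\text{ is uniform on the sphere of radius }\sqrt n\text{ in }\{\mathbf 1,u\}^\perp.\tag{4.15}$$

The required convergence follows.

Under (U), summation by parts and $u^Ty=0$ give

$$y=\sum_{j\le B}(\hat a_{j+1}-\hat a_j)(\mathrm{Id}-uu^T)P_{d_j}u,\qquad \sum_{j\le B}(\hat a_{j+1}-\hat a_j)\hat R(d_j)=\hat a_{B+1}-1.$$

Put $y^*=\tilde\Xi\beta/n$. By (4.9) and Lemma 4.2(i), uniformly in $j\le B$,

$$(y^*)^T(\mathrm{Id}-uu^T)P_{d_j}u=(1-\hat R(d_j))\,\epsilon_{d_j}+o_P(1)=\hat R(d_j)+o_P(1).$$

Thus $y^Ty^*=\epsilon_D+o_P(1)$. Also $\|y^*\|^2=\epsilon_D+o_P(1)$ and $\|y\|^2=\hat\chi\le\epsilon_D+o_P(1)$. It follows that $\|y-y^*\|=o_P(1)$, and hence

$$\frac1n\sum_i\big(\sqrt{I_n}\,\tilde y_i-\boldsymbol\delta^T\boldsymbol\xi_i\big)^2=o_P(1).$$

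This implies $\|\boldsymbol\delta\|^2\to I$. The summands are exchangeable within each segment, so any specified summand tends to zero in probability. The required convergence follows again. □

### 4.3 Proof of Theorem 2.2

Given $\mathcal G$, the two sides of $S_n$ are independent. Up to sign, each consists of the partial sums $\Sigma_h$ of draws without replacement from a population of size $r\asymp n$ with mean zero. The process $r\Sigma_h/(r-h)$ is a martingale. Its $h$th increment is $r/(r-h)$ times the difference between the $h$th draw and the mean of the values then available.

Let $H=T/I_n=o(n)$. By Lemma 4.2(iv) with $\Theta_n=(n/H)^{1/4}$, removing any $H$ values changes the mean and second moment of the population by $o_P(1)$, uniformly. The conditional variances of the first $H$ increments are therefore uniformly $1+o_P(1)$. The same lemma, with $\Theta_n$ a multiple of $I_n^{-1/2}$, gives the conditional Lindeberg condition.

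By the martingale functional central limit theorem (Hall and Heyde, 1980) and Lemma 4.3(ii), the processes

$$t\mapsto L_n(k^*+\lfloor t/I_n\rfloor)-L_n(k^*)$$

converge weakly to $V$ in the topology of uniform convergence on compact sets. By Lemma 4.3(i), they are bounded above by $O_P(1)-c|t|$ on their whole domain. Hence their maximizers are tight, and the tails of the rescaled sums in (2.1) are uniformly negligible. Since $V$ has an almost surely unique maximizer, the continuous mapping theorem yields both limits. Lemma 4.3(iii) gives the last assertion. □

### 4.4 Proof of Theorem 2.3

*Attainment.* Take any sequence of models in $\mathcal C_n$, with effective sizes $I_n'$. We have $m_{k^*}/m\to1$. By (4.4), Lemma 4.1 and Proposition 2.1(iii), $I_n'\ge(1-o(1))I_n^\circ$. So these models satisfy (2.3) and (2.4). Pass to a subsequence with $I_n'\to I'$.

In case (i), apply Theorem 2.2 if $I'=0$. If $I'>0$, Lemma 4.3(i) gives $\bar k_n-k^*=O_P(1)$, and the loss tends to zero. In case (ii), apply Theorem 2.1 and note that the probability in (ii) is nondecreasing in $I$. This proves (iii).

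*Reduction to invariant rules.* Restrict attention to curves in $\operatorname{span}(e_1,\dots,e_D)$. These are determined by their $n\times D$ score matrix $\mathbf x$. Consider the models

$$\mathbf x=(\Xi'+u_k\beta^T)\mathsf T+\mathbf 1\nu^T,\tag{4.16}$$

where $\Xi'$ is standard Gaussian, $\nu\in\mathbb R^D$, and $\mathsf T$ is upper triangular with unit diagonal. Their profile is $\|\beta_{[d]}\|^2/m_k$, whatever $\mathsf T$ and $\nu$ are.

We may round estimators to $\{1,\dots,n\}$, which costs $o(1)$ in (i) and nothing in (ii). Consider the randomized rules whose risk is at most a given number on all models (4.16) in $\mathcal C_n$. They form a convex, weak\*-compact subset of $(L^\infty)^n$. This set is stable under the solvable group of maps $\mathbf x\mapsto\mathbf x\mathsf T+\mathbf 1\nu^T$, which act on it affinely and weak\*-continuously.

If the set is nonempty, the Markov–Kakutani theorem, applied along the derived series, gives a fixed point. This almost invariant rule agrees almost everywhere with an invariant one (Lehmann and Romano, 2005, Theorem 6.5.1). By this Hunt–Stein argument, it suffices to consider rules that depend only on the Gram–Schmidt residuals

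$$\tilde{\mathbf x}_\ell=(P_N-P_{\ell-1})\mathbf x_\ell,\qquad \ell\le D,$$

of the columns of $\mathbf x$. Given a prior for $\beta$, let $\mathbb Q_k$ be the law of these residuals when the change-point is $k$.

**Lemma 4.4** *There are priors for $\beta$ with the following property. For any finite collection of integer sequences $h_n$ with finite limits $t=\lim I_n^\circ h_n$, the models (4.16) with $k=k^0+h_n$ belong to $\mathcal C_n$ with prior probability tending to one. Moreover, jointly under $\mathbb Q_{k^0}$,*

$$\log\frac{d\mathbb Q_{k^0+h_n}}{d\mathbb Q_{k^0}}\xrightarrow{\mathcal D}V(t).$$

The proof is in Appendix B. Since our losses are bounded, the exceptional prior mass is negligible. We also use the following consequence of the Cameron–Martin formula: under the measure with density $e^{V(t)}$, the process $V(t+\cdot)-V(t)$ has the original law of $V$.

*Proof of (i).* Let $\mathcal H=\{i/q:|i|\le q^2\}$ for an integer $q$. Average the risk over $k=k^0+\lfloor t/I_n^\circ\rfloor$, $t\in\mathcal H$. If $\Theta\ge4q^2$, Lemma 4.4 and Fatou's lemma bound the lower limit of the Bayes risk from below by

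$$\frac1{|\mathcal H|}\mathbb E\min_x\sum_{t\in\mathcal H}(x-t)^2e^{V(t)}=\frac1{|\mathcal H|}\sum_{t\in\mathcal H}\mathbb E\left[\left(\frac{\sum_{s\in\mathcal H-t}se^{V(s)}}{\sum_{s\in\mathcal H-t}e^{V(s)}}\right)^2\right].$$

The truncation disappears because $x$ can be restricted to $[-q,q]$. As $q\to\infty$, the ratios converge almost surely to $\bar T$, uniformly over $|t|\le q-\sqrt q$. Fatou's lemma gives the bound $\mathbb E\bar T^2=16\zeta(3)$.

*Proof of (ii).* Average over $k=k^0+h$, $|h|\le q$. The likelihood ratios and their limits have mean one, so the ratios are uniformly integrable. Since $V(Ih)$, $h\in\mathbb Z$, has the law of $V_I$, the best average success probability converges to

$$\frac{\mathbb E\max_{|h|\le q}e^{V_I(h)}}{2q+1}=\frac1{2q+1}\sum_{|h|\le q}\mathbb P\big(V_I(s)<0\text{ for all }s\ne0\text{ with }|s+h|\le q\big).$$

Letting $q\to\infty$ completes the proof. □

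## Appendices

## A Verification of Lemma 4.2

We start with a maximal inequality based on a Hoeffding-type decomposition.

**Lemma A.1** *Order $\{1,\dots,r\}$, $r\ge6$, uniformly at random. Let $\iota_h$ be the indicator vector of the first $h$ elements, minus $(h/r)\mathbf 1$. For $w\in\mathbb R^r$, symmetric $Q$ and $1\le H\le r$,*

$$\mathbb E\max_{h\le H}(w^T\iota_h)^2\le\frac{CH}r\|w\|^2,$$

$$\mathbb E\max_{h\le H}\Big(\iota_h^TQ\iota_h-\frac{\operatorname{tr}Q}r\|\iota_h\|^2\Big)^2\le C\Big(\frac{H^2}{r^2}\|Q\|_F^2+\frac Hr\,v(Q)\Big).$$

**Proof.** By reversing the order, it suffices to treat $H\le r/2$. The sequence $w^T\iota_h/(r-h)$ is a martingale, and $\mathbb E(w^T\iota_h)^2\le h\|w\|^2/r$. Doob's inequality gives the first bound.

Let $\mathsf C=\mathrm{Id}-\mathbf 1\mathbf 1^T/r$ and $Q'=\mathsf CQ\mathsf C$. Put

$$\bar w=\frac{\operatorname{tr}Q'}{r-1},\qquad w_i=\frac r{r-2}\Big(Q'_{ii}-\frac{\operatorname{tr}Q'}r\Big),\qquad Q^\circ=Q'-\mathsf C\operatorname{diag}(\bar w+w_i)\mathsf C.$$

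The matrix $Q^\circ$ has zero diagonal and zero row sums. It is therefore orthogonal to $Q'-Q^\circ$, so $\|Q^\circ\|_F\le\|Q\|_F$. We have

$$\iota_h^TQ\iota_h=\bar w\|\iota_h\|^2+(1-2h/r)\,w^T\iota_h+U_h,$$

where $U_h$ is the sum of $Q^\circ_{ij}$ over ordered pairs among the first $h$ elements. The first two terms are handled by $\|\iota_h\|^2\le H$, the first bound, and

$$|\bar w-\operatorname{tr}Q/r|\le C\|Q\|_F/r,\qquad \|w\|^2\le C\{v(Q)+\|Q\|_F^2/r\}.$$

The zero row sums make $U_h/((r-h)(r-h-1))$ a martingale. If $\varpi_s$ is the probability that $s$ specified elements are among the first $h$, then

$$\mathbb EU_h^2=(2\varpi_2-4\varpi_3+2\varpi_4)\|Q^\circ\|_F^2\le2(h/r)^2\|Q\|_F^2.$$

Doob's inequality completes the proof. □

We also use the fact that $\|w\|^2/(w^TS^{-1}w)$ is chi-square with $\nu-d+1$ degrees of freedom when $S$ is a standard $d\times d$ Wishart matrix with $\nu\ge d$ degrees of freedom and $w\ne0$ is independent of $S$ (Muirhead, 1982, Theorem 3.2.12).

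**Proof of Lemma 4.2(i).** The rank is almost surely full under (G). Under (U) the rank assertion follows from $\Omega_D/n=\mathrm{Id}+o_P(1)$.

Let $P_d^0$ and $\Pi_j^0$ be the projections computed from $\Xi$ alone, and let $w=\Xi(\Xi^T\Xi)^{-1}\beta$. For $j\le B$ put

$$\rho_j=u^TP^0_{d_j}u,\qquad\psi_j=u^TP_{d_j}^0w,\qquad\kappa_j=\|P_{d_j}^0w\|^2=\beta_{[d_j]}^T(\Xi_{[d_j]}^T\Xi_{[d_j]})^{-1}\beta_{[d_j]}.$$

Insert $\Omega_d=\Xi_{[d]}^T\Xi_{[d]}-g_{[d]}g_{[d]}^T$ in (4.9) and apply Sherman–Morrison again. This gives $(1-\hat R(d_j))^{-1}=\kappa_j+(1+\psi_j)^2/(1-\rho_j)$, that is,

$$\hat R(d_j)-\rho_j=(1-\rho_j)\frac{\omega_j}{1+\omega_j},\qquad\omega_j=(1-\rho_j)\kappa_j+2\psi_j+\psi_j^2.\tag{A.1}$$

All $n$ rows of $\Xi$ are exchangeable. Put $\nu_j=u^T\Pi_j^0u-p_j$. On the permutation-invariant event that $\Xi$ has rank $D$, Lemma A.1 with $r=n$ gives

$$\sum_j\frac{\nu_j^2}{p_j}+\sum_{j\le B}\frac{(u^T\Pi_j^0w)^2}{\|\Pi_j^0w\|^2}=O_P(B/n)=o_P(\chi_n),\tag{A.2}$$

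with $0/0=0$. By Cauchy–Schwarz, $\rho_j-x_j=o_P(1)$ and $\psi_j^2\le\kappa_j\,o_P(\chi_n)$, uniformly in $j$.

Next, $\kappa_j=(1+o_P(1))\,\epsilon_{d_j}/(1-x_j)$ uniformly. Under (U) this follows from the operator norm convergence. Under (G) it follows from the Wishart fact, chi-square tail bounds and a union bound. Thus $|\omega_j-\epsilon_{d_j}|\le o_P(1)(\epsilon_{d_j}+\chi_n)$. Comparing (A.1) with (4.4), we obtain, uniformly in $j$,

$$\big|\hat R(d_j)-\rho_j-(F_n(d_j)-x_j)\big|\le o_P(1)\big(F_n(d_j)-x_j+\chi_n\big).$$

This proves the uniform convergence. For $\alpha\in\mathcal A$ with $\alpha_{B+1}\le A$, it also gives

$$|\mathcal U_{\hat R}(\alpha)-\mathcal U_{F_n}(\alpha)|\le o_P(1)\big(\mathcal U_{F_n}(\alpha)+\chi_n\big)+\Big|\sum_j(\alpha_j^2-1)\nu_j\Big|.$$

By (A.2), the last term is $\sqrt{\mathcal V(\alpha)}\,o_P(\sqrt{\chi_n})$. Since $\mathcal U_{F_n}\le\chi_n+\mathcal V$, (4.8) follows. □

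**Proof of Lemma 4.2(ii).** Each of $P_d$ and $P_d^0$ is obtained from the projection onto the columns of $(\Xi_{[d]},u)$ by subtracting a projection of rank one. So $P_d-P_d^0$ has nuclear norm at most 2, and $\sum_i|(\Pi_j-\Pi_j^0)_{ii}|\le4$.

Lemma A.1, applied to the diagonal of $\Pi_j^0$, shows that $\sum_{i\in\mathcal S}(\Pi_j^0)_{ii}-|\mathcal S|n_j/n$ has second moment at most $Cn_j$ on the event of full rank. On that event, $\pi_j-p_j$ therefore has second moment at most $Cp_j/n$. Summation over $j$ proves the claim. □

**Proof of Lemma 4.2(iii) and (iv) under (G).** Put $M^0=\sum_j(1-\hat a_j)\Pi_j^0$. Then

$$M-M^0=\sum_{j\le B}(\hat a_{j+1}-\hat a_j)(P_{d_j}-P_{d_j}^0)$$

has Frobenius norm $O_P(1)$. The variable $(n/N)(\Pi_j^0)_{ii}$ has the beta law with parameters $n_j/2$ and $(N-n_j)/2$, whose variance is at most $2p_j/N$. Hence

$$v(M^0)\le\mathcal V(\hat a)\sum_{i,j}\frac{((\Pi_j^0)_{ii}-n_j/n)^2}{p_j}=O_P(\chi_nB)=o_P(J).$$

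This proves (iii). Part (iv) follows from (4.15) and the law of large numbers, on representing $\tilde y$ as a normalized projection of a standard Gaussian vector. □

**Proof of Lemma 4.2(iii) and (iv) under (U).** For fixed $\Theta$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{\|\gamma\|=1}\Big|\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\min\{(\gamma^T\boldsymbol\xi_i)^2,\Theta^2\}-\mathbb E\min\{(\gamma^T\boldsymbol\xi_1)^2,\Theta^2\}\Big|\le C\Theta\sqrt{D/n}\to0.$$

Subtract the truncated sums from $n^{-1}\sum_i(\gamma^T\boldsymbol\xi_i)^2=1+o_P(1)$, and use uniform integrability. For every $\Theta_n\to\infty$, uniformly over unit vectors $\gamma$,

$$\frac1n\sum_i\big((\gamma^T\boldsymbol\xi_i)^2-\Theta_n^2\big)_+=o_P(1),\qquad\frac1{|\mathcal S|}\sum_{i\in\mathcal S}(\gamma^T\boldsymbol\xi_i)^2=1+o_P(1).\tag{A.3}$$

The vector $y$ lies in the column space of $\tilde\Xi$. Hence $\|\tilde y-\Xi'\gamma\|=o_P(\sqrt n)$ for a random unit vector $\gamma$, and (A.3) gives (iv).

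Taking $\Theta_n=n^{1/4}$ in (A.3) shows that $\max_i\|\boldsymbol\xi_i\|^2=o_P(n)$. Since $P_D\preceq uu^T+\tilde\Xi\Omega_D^{-1}\tilde\Xi^T$, we get $\max_i(P_D)_{ii}=o_P(1)$.

Let $M'=\sum_{j\le B}(\hat a_{B+1}-\hat a_j)\Pi_j$. It differs from $M$ by a multiple of $P_N$, which has constant diagonal. Also $M'=M'P_D$, and $\|M'\|_F^2\le CN\mathcal V(\hat a)$ because $p_{B+1}\ge c$. Therefore

$$v(M)\le\sum_i(M'_{ii})^2\le\|M'\|_F^2\max_i(P_D)_{ii}=o_P(J).\qquad\square$$

## B Verification of Lemma 4.4

We use the notation of (4.5) and (4.6), with $u=u_{k^0}$ and $J=mI_n^\circ\to\infty$. Note that $J\le m\mathcal E(D)\le CN$, and that $q_\ell,r_\ell\ge c$ for $\ell\le D$.

*The prior.* Let $L=J^{1/8}$. Let $\ell_0$ be the last index with $f_\ell>L$, or $\ell_0=1$ if there is none. The first coordinate of $\beta$ is nonrandom, with

$$\beta_1^2=(1+1/L)\sum_{\ell\le\ell_0}b_\ell+J/L.$$

The others are independent $\mathcal N(0,\sigma_\ell)$, with variances $\sigma_\ell=(1+2/L)\,b_\ell\,\mathbb I\{\ell>\ell_0\}$.

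If $f_\ell>L$, then $\ell\le N/L$ because $\sum f_\ell=N$, and $1+b_\ell r_{\ell-1}>L$ by (4.5). Hence $(1-1/L)^2b_\ell\le J_\ell\le b_\ell$. If $f_\ell\le L$, then $b_\ell\le CL$ and $b_\ell^2\le CLJ_\ell$. By (4.6), it follows that

$$\max_\ell\sigma_\ell\le CL,\qquad\sum_\ell\sigma_\ell^2\le CLJ,\qquad\beta_1^2+\sum_{\ell>\ell_0}\frac{q_\ell\sigma_\ell^2r_{\ell-1}}{1+\sigma_\ell r_{\ell-1}}=(1+o(1))J.\tag{B.1}$$

*Membership in $\mathcal C_n$.* For $\ell>\ell_0$ and $s=c/L^2$ with $c$ small,

$$\mathbb E\exp\big(s\{(1+1/L)b_\ell-\beta_\ell^2\}\big)\le\exp(-sb_\ell/L+s^2\sigma_\ell^2)\le1.$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1-\exp(-cJ/L^3)$ we have

$$\|\beta_{[d]}\|^2\ge(1+1/L)N\bar\epsilon_d\ge(1+1/L)\,m\mathcal E(d)\qquad\text{for all }d\le D.$$

Chebyshev's inequality and (B.1) give $\|\beta\|^2=(1+o_P(1))\,m\mathcal E(D)$. Since $m_{k^0+h_n}/m=1+O(1/J)$ and $|h_n|=o((n/I_n^\circ)^{1/2})$, the first assertion follows.

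*The likelihood ratios.* Take two offsets $h,h'$ from the collection, with limits $t,t'$. Put $z=u_{k^0+h}-u$ and $z'=u_{k^0+h'}-u$. The decomposition in Step 1 of Lemma 4.3 gives

$$\|z\|^2=O(1/J),\qquad u^Tz=O(1/J),\qquad Jz^Tz'\to\operatorname{Cov}(W(t),W(t')).\tag{B.2}$$

Under $\mathbb Q_{k^0}$, the first residual contributes $\beta_1z^T\Xi'_1-\beta_1^2\|z\|^2/2$ to the log-likelihood ratio, where $\Xi'_1$ is the first column of $\Xi'$. The residuals with $2\le\ell\le\ell_0$ contribute nothing.

For $\ell>\ell_0$, put

$$\tilde u=(P_N-P_{\ell-1})u,\qquad w=(P_N-P_{\ell-1})z,\qquad\varrho_{\ell-1}=\|\tilde u\|^2,$$

and use primes for the second offset. Given the earlier residuals, $\tilde{\mathbf x}_\ell$ is centered Gaussian on the range of $P_N-P_{\ell-1}$. Its covariance is $\Sigma=\mathrm{Id}+\sigma_\ell\tilde u\tilde u^T$ under $\mathbb Q_{k^0}$. Under $\mathbb Q_{k^0+h}$ it is $\Sigma^{1/2}(\mathrm{Id}+\Gamma_\ell)\Sigma^{1/2}$, where

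$$\Gamma_\ell=\sigma_\ell\,\Sigma^{-1/2}(\tilde uw^T+w\tilde u^T+ww^T)\Sigma^{-1/2}.$$

We have $\|\Gamma_\ell\|_F\le C\sigma_\ell J^{-1/2}$, so (B.1) gives

$$\sum_\ell\|\Gamma_\ell\|_F^3\le CL^2J^{-1/2}\to0.\tag{B.3}$$

Put $H_\ell=\mathrm{Id}-(\mathrm{Id}+\Gamma_\ell)^{-1}$. The vector $\phi_\ell=\Sigma^{-1/2}\tilde{\mathbf x}_\ell$ is conditionally standard normal, and the $\ell$th contribution to the log-likelihood ratio is

$$\tfrac12\{\phi_\ell^TH_\ell\phi_\ell+\log\det(\mathrm{Id}-H_\ell)\}=\tfrac12(\phi_\ell^TH_\ell\phi_\ell-\operatorname{tr}H_\ell)-\tfrac14\|\Gamma_\ell\|_F^2+O(\|\Gamma_\ell\|_F^3).$$

The first terms on the right are martingale differences, and they satisfy Lyapunov's condition by (B.3). Up to errors whose sum tends to zero, their conditional covariances for the two offsets are

$$\tfrac12\operatorname{tr}(\Gamma_\ell\Gamma_\ell')=\frac{\sigma_\ell^2\varrho_{\ell-1}}{1+\sigma_\ell\varrho_{\ell-1}}\,w^Tw'+O\big(\sigma_\ell^2\{|\tilde u^Tw|\,|\tilde u^Tw'|+J^{-3/2}\}\big).\tag{B.4}$$

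*Summing the covariances.* The law of $P_{\ell-1}$ is invariant under rotations fixing $\mathbf 1$ and $u$. For a unit vector $\gamma\perp\mathbf 1,u$, the moments of the uniform law on the sphere therefore give

$$\mathbb E(\gamma^TP_{\ell-1}\gamma-\ell/N)^2\le C/N,\qquad\mathbb E(\gamma^TP_{\ell-1}u)^2\le C/N.$$

By polarization, (B.2) and $J\le CN$, uniformly in $\ell$,

$$\mathbb E|w^Tw'-q_\ell z^Tz'|=O(J^{-3/2}),\qquad\mathbb E(\tilde u^Tw)^2=O(J^{-2}).$$

For any sequence $d$ with $\ell_0\le d\le D$, we have $\|(g+\beta)_{[d]}\|^2=d+N\bar\epsilon_d+o_P(N)$. The matrix $\Omega_d$ is Wishart with $N-1$ degrees of freedom and is independent of $g+\beta$. Thus (4.9) gives

$$\frac1{\varrho_d}=1+\frac{d+N\bar\epsilon_d}{N-d}+o_P(1)=\frac1{r_d}+o_P(1).$$

Since $0\le\varrho_d\le1$ and $r_d\ge c$, this implies $\max_{\ell_0\le d\le D}\mathbb E|\varrho_d/r_d-1|\to0$. Replacing $\varrho_{\ell-1}$ by $r_{\ell-1}$ in the coefficient of (B.4) incurs a relative error of at most $|\varrho_{\ell-1}/r_{\ell-1}-1|$. Now (B.1) and (B.2) yield

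$$\beta_1^2z^Tz'+\tfrac12\sum_{\ell>\ell_0}\operatorname{tr}(\Gamma_\ell\Gamma_\ell')\xrightarrow{P}\operatorname{Cov}(W(t),W(t')).$$

Along any subsequence on which $\beta_1^2/J$ converges, apply the martingale central limit theorem conditionally on the first column, whose contribution is exactly Gaussian. The log-likelihood ratios are jointly asymptotically normal, with the covariance of $W$ and with means $-|t|/2$. This limit is $V$. □
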